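# Optimal Meta Mirror Descent: Which Divergence to Learn, and When One Matrix Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning fits an optimiser to a family of tasks. Gao et al. (2022) do this by learning the Bregman divergence of mirror descent, so that the result has a convergence guarantee. They leave open which divergence is best, and whether a different learned optimiser would be faster. We answer both questions for stochastic convex optimisation with $T$ steps in dimension $d$. With subgaussian gradients, any guarantee that any optimiser gives in terms of the solution is matched by a mirror descent, at all solutions simultaneously. The loss is a universal constant for $T\ge d$ and $O(\log T)$ otherwise. The optimal mirror map is a smoothed optimal transport map. We then show that if the solutions have a log-concave distribution, one matrix is enough. In every norm, once $T\ge 6d\ln(2d)$, SGD with a fixed preconditioner learned from $O(d)$ tasks has the best guarantee of any optimiser, up to a universal constant. The proof uses the slicing theorem of convex geometry, and the subgaussian version of our result implies that theorem for symmetric bodies.

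## 1 Introduction

General-purpose optimisers are designed for the worst problem they might meet. When problems come in families, one can instead train an optimiser on some members of the family and deploy it on others. The trained object may be a vector of learning rates, a preconditioning matrix, or a recurrent network that reads the whole gradient history. Richer classes are harder to train and to analyse, so it is important to know what the extra capacity can buy.

Meta Mirror Descent (MetaMD; Gao et al., 2022) takes an intermediate position. It learns a Bregman divergence by minimising a regret bound averaged over training tasks. The bound depends on a task only through its solution and the size of its gradients. The divergence comes from a maximum of diagonal quadratics, which lets the geometry vary across parameter space. The authors end with two open directions: comparing with other learned optimisers, and finding better families of divergences.

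In this work we settle both directions for guarantees of this kind. For subgaussian gradients, we show that any optimiser, with unlimited memory and computation, can be replaced by a mirror descent with nearly the same guarantee at every solution. The right meta-objective turns out to be the Kantorovich dual of a transport problem between Gaussian noise and the task solutions. This identifies the optimal divergence and the optimal rate for every distribution of solutions with a finite mean.

We next ask when the optimal divergence is much better than a quadratic one. In worst-case theory the gap can be polynomial in the dimension, and this is the classical reason to use mirror descent. We show that the gap disappears on average over any log-concave distribution of solutions, including the uniform distribution on any convex body. For each such distribution we construct tasks on which no optimiser, however it was trained, beats a fixed preconditioner by more than a universal constant.

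## 2 Related work

Learned optimisers include recurrent networks (Andrychowicz et al., 2016), coordinate-wise learning rates (Li et al., 2017), preconditioners (Park & Oliva, 2019) and neural mirror maps (Tan et al., 2023). Khodak et al. (2019), like Gao et al., train on a regret bound. Where these works give guarantees, they concern a chosen parametric family. We compare with all optimisers.

Mirror descent is universal for worst-case *online* regret (Srebro et al., 2011; Gatmiry et al., 2024), and Foster et al. (2015) characterise the comparator-dependent regret bounds that are achievable online. These results use an adversary who changes the loss each round. They need not transfer to a fixed loss, where faster methods can exist (Bullins et al., 2026). For a fixed loss, Levy & Duchi (2019) show that diagonal preconditioners are minimax optimal on quadratically convex sets, but polynomially suboptimal on $\ell_p$ balls with $p<2$. Carmon & Hinder (2024) prove lower bounds for guarantees that depend on the distance to the solution. We allow arbitrary dependence on the solution, and our average-case theorem needs no condition on the shape of the set. We use their two-point idea, the Fano method of Agarwal et al. (2012), and peeling as in Foster et al.

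Our rate involves Fernique's functional, the largest correlation of a distribution with a Gaussian. It also arises in repeated games with incomplete information (De Meyer, 2010). Liu (2025) characterises it by a rate-distortion integral, and it is at most the trace of the square root of the covariance (Gelbrich, 1990). Our key geometric lemma reverses the latter bound for log-concave laws. It combines triangular transport, as in Talagrand (1996), with the slicing theorem (Klartag & Lehec, 2024), whose link to entropy is due to Bobkov & Madiman (2011). Gaussian smoothing of potentials follows Abernethy et al. (2014).

## 3 Mirror Descent

Write $|\cdot|$ for the Euclidean norm, $Z$ for a standard Gaussian vector and $\phi^*$ for the convex conjugate. The letters $c,C$ denote positive universal constants, which may change between occurrences.

With $B_\phi(\theta\|\theta')=\phi(\theta)-\phi(\theta')-\langle\nabla\phi(\theta'),\theta-\theta'\rangle$, mirror descent takes the step
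$$\theta_{t+1}=\arg\min_\theta\ \eta\langle g_t,\theta\rangle+B_\phi(\theta\|\theta_t).$$
MetaMD is trained on the following classical bound (see Beck & Teboulle, 2003).

**Theorem 3.1.** *If $\phi$ is $\lambda$-strongly convex in a norm $\|\cdot\|$, then for every $v$,*
$$\sum_{t=1}^T\langle g_t,\theta_t-v\rangle\le\frac{B_\phi(v\|\theta_1)}{\eta}+\frac{\eta}{2\lambda}\sum_{t=1}^T\|g_t\|_*^2 .$$

A quadratic $\phi$ gives preconditioned SGD, $\theta_{t+1}=\theta_t-Pg_t$. If the $g_t$ are unbiased subgradients of a convex loss $l$, its average iterate $\bar\theta$ satisfies
$$\mathbb E\,l(\bar\theta)-l(v)\le\frac{(v-\theta_1)^\top P^{-1}(v-\theta_1)}{2T}+\frac1{2T}\sum_{t=1}^T\mathbb E\,g_t^\top Pg_t. \tag{1}$$

For general $\phi$ we use the dual averaging form of mirror descent (Nesterov, 2009):
$$\theta_t\in\arg\min_\theta\ \Big\langle\sum_{s<t}g_s,\theta\Big\rangle+\beta_t\phi(\theta),\qquad \beta_t=\beta\sqrt{t+1}. \tag{2}$$
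When $\phi$ is differentiable at the iterates, $\theta_{t+1}$ minimises $\langle g_t,\theta\rangle+\beta_tB_\phi(\theta\|\theta_t)+(\beta_{t+1}-\beta_t)B_\phi(\theta\|\theta_1)$. This is the usual step with weight decay towards $\theta_1$. The output is always the average iterate.

## 4 The Optimal Mirror-Descent Bregman Divergence

### 4.1 Optimiser learning framework

A *task* consists of a convex loss $l:\mathbb R^d\to\mathbb R$, a designated minimiser $\theta_*$, and an oracle. Queried at $\theta$, the oracle returns a fresh random vector $g$ with $\mathbb Eg\in\partial l(\theta)$. An *optimiser* is any randomised procedure that makes $T$ adaptive queries and outputs a point $\hat\theta$. Its *error* is $\mathbb E\,l(\hat\theta)-l(\theta_*)$. The *solution law* of a task distribution is the law of $\theta_*$.

We consider two assumptions on the oracle, each required at every query point.

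- **(N)** $\mathbb E\|g\|_*^2\le1$, for a given norm $\|\cdot\|$.
- **(S)** $\mathbb P(|\langle v,g\rangle|>s)\le2e^{-s^2/8}$ for all unit vectors $v$ and all $s>0$.

Assumption (N) is the stochastic form of the Lipschitz condition in MetaMD. Assumption (S) covers any positive definite subgaussian variance proxy, after a linear change of coordinates. It implies $\mathbb Egg^\top\preceq16I$.

A *guarantee* for an optimiser is a Borel function $b:\mathbb R^d\to(0,\infty]$, with $\inf b>0$, such that the error is at most $b(\theta_*)$ on every task satisfying (S).

### 4.2 Divergence Parameterisation

We parameterise the conjugate of $\phi$. Call $\psi:\mathbb R^d\to\mathbb R$ a *potential* if it is convex and $\mathbb E\psi(Z)<\infty$. Define $\phi_\psi$ by
$$\phi_\psi^*(y)=\int_{1/2}^1\mathbb E\,\psi\Big(\frac{s\,y}{\ln2}+\sqrt{\frac{1-s^2}{3}}\,Z\Big)\frac{ds}{s^2}. \tag{3}$$
The iterate in (2) is then a subgradient of (3) at $-\sum_{s<t}g_s/\beta_t$, so there is no inner minimisation. The next bound needs no strong convexity.

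**Theorem 4.1.** *There is a universal $\beta$ such that, under (S), the iterates (2) with $\phi=\phi_\psi$ satisfy, for all $T$ and $v$,*
$$\mathbb E\sum_{t=1}^T\big(l(\theta_t)-l(v)\big)\le C\sqrt T\,\big(\psi^*(v)+\mathbb E\psi(Z)\big).$$
*Hence the error is at most $Cb_\psi(\theta_*)$, where*
$$b_\psi(u)=\inf_v\Big\{\frac{\psi^*(v)+\mathbb E\psi(Z)}{\sqrt T}+|u-v|\Big\}.$$

Our first main result is that this family matches every optimiser. Put $\Lambda=1$ if $T\ge d$, and $\Lambda=1+\ln T$ otherwise.

**Theorem 4.2 (Universality).** *Let $b$ be a guarantee of any optimiser making $T$ queries. There is a potential $\psi$ with $b_\psi\le C\Lambda b$ everywhere. Thus mirror descent with $\phi_\psi$ has the guarantee $C\Lambda b$.*

### 4.3 Meta-Objective

Averaging Theorem 4.1 over a law $\nu$ gives the meta-objective
$$\mathcal E_\nu(\psi)=\int\psi^*\,d\nu+\mathbb E\psi(Z). \tag{4}$$
The first term plays the role of MetaMD's average Bregman divergence, and the second replaces its penalty on $1/\lambda$. Equation (4) is a Kantorovich dual. If $\nu$ has finite second moment, its minimum is
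$$F(\nu)=\max\{\mathbb E\langle Z,V\rangle:\ V\sim\nu\},$$
where the maximum is over couplings. The minimum is attained by the Brenier potential $\psi_\nu$, whose gradient transports $Z$ to $\nu$.

Let $\mathrm{Opt}_T(\mu)$ be the infimum of $\int b\,d\mu$ over all guarantees of all optimisers, and let $W_1$ be the Wasserstein distance.

**Theorem 4.3 (Optimal rate).** *Let $\mu$ have a finite mean, and put*
$$K_T(\mu)=\inf_\nu\Big\{\frac{F(\nu)}{\sqrt T}+W_1(\mu,\nu)\Big\},$$
*where $\nu$ ranges over laws with finite second moment. Then*
$$\frac c\Lambda K_T(\mu)\le\mathrm{Opt}_T(\mu)\le CK_T(\mu).$$
*For each $\nu$, mirror descent with the potential $\psi_\nu$ has average error at most $C(F(\nu)/\sqrt T+W_1(\mu,\nu))$ on every task distribution that satisfies (S) and has solution law $\mu$.*

If $\nu$ is the empirical law of $n$ training solutions, then $\psi_\nu(z)=\max_i(\langle\theta_*^{(i)},z\rangle-a_i)$. Meta-training is then a convex problem in the $n$ offsets $a_i$. However, $W_1(\mu,\nu)$ can decay very slowly with $n$. We therefore ask when a smaller family is already optimal.

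### 4.4 Optimality of a Single Matrix

Let $\mu$ have mean $m$ and covariance $\Gamma\succ0$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. Set $\sigma_i=0$ for $i>d$. Call $\mu$ *$M$-spread* if, for every $j$, each $j$-dimensional orthogonal projection of $\Gamma^{-1/2}(\theta_*-m)$ has density at most $M^j$. This property is preserved by surjective affine maps. By the slicing theorem, **every log-concave density is $M$-spread for one universal $M$**.

For a norm $\|\cdot\|$, define
$$Q^2=\min\{\operatorname{tr}(A\Gamma):\ A\succ0,\ v^\top Av\ge\|v\|^2\text{ for all }v\}. \tag{5}$$

**Theorem 4.4 (One matrix suffices).** *Let $\mu$ be $M$-spread, and consider either setting:*

*(a) tasks satisfy (N) for an arbitrary norm, $T\ge6d\ln(2d)$, and $r_T=Q/\sqrt T$;*

*(b) tasks satisfy (S), $T\ge1$ is arbitrary, and*
$$r_T=\frac4{\sqrt T}\sum_{i\le T}\sigma_i+4\Big(\sum_{i>T}\sigma_i^2\Big)^{1/2}.$$

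*There is a fixed preconditioner for which SGD, started at $m$, has average error at most $r_T$ on every task distribution with solution law $\mu$. Conversely, there is a task distribution with solution law $\mu$ on which every optimiser has average error at least $c\,r_T/M$.*

The hard distribution is fixed before the optimiser is chosen, so the lower bound allows unlimited meta-training. Appendix F shows that part (b) for log-concave laws in turn implies the slicing theorem for symmetric bodies.

The theorem also determines the best value of the bound on which MetaMD is trained.

**Corollary 4.5.** *If $\mu$ has a log-concave density, then every $\theta_1$ and every $\phi$ that is 1-strongly convex in $\|\cdot\|$ satisfy $\mathbb E_\mu B_\phi(\theta_*\|\theta_1)\ge cQ^2$. A quadratic attains $Q^2/2$.*

**Generalisation of the Learned Optimiser.** Given the solutions of $n$ independent training tasks, let $\hat m$ and $\hat\Gamma$ be their sample mean and covariance. Solve the convex program (5) with $\hat\Gamma$ in place of $\Gamma$, obtaining $\hat A$ and $\hat Q$. On a new task, run SGD from $\hat m$ with $P=\hat Q\hat A^{-1}/\sqrt T$.

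**Theorem 4.6.** *Let $\mu$ have a log-concave density and let $n\ge Cd$. With probability at least $0.9$, the learned optimiser has average error at most $2Q/\sqrt T$, for every $T$ and every task distribution that satisfies (N) and has solution law $\mu$.*

## 5 Examples

**The $\ell_1$ ball.** Take $\|\cdot\|=\|\cdot\|_1$, with solutions in its unit ball. For large $T$, the worst-case error is of order $\sqrt{d/T}$ for preconditioned SGD and $\sqrt{\ln d/T}$ for the best mirror descent (Levy & Duchi, 2019). Now let $\mu$ be uniform on the ball. Then $\Gamma=2I/((d+1)(d+2))$, and $A=dI$ gives $Q^2\le2$. Plain SGD has average error at most $\sqrt{2/T}$, and by Theorem 4.4(a) a preconditioner is optimal up to a constant.

**Nearly sparse solutions.** Let $\theta_*=\sqrt{1-\epsilon^2}\,V+\epsilon Z'$, where $V$ is uniform on $\{\pm\sqrt d\,e_i\}$ and $Z'$ is an independent standard Gaussian. This law has covariance $I$ and is $M$-spread with $M=1/\epsilon$. Also $F(\mu)\le\sqrt{2d\ln(2d)}+\epsilon d$. For $T\ge d$ and $M\le\sqrt{d/\ln(2d)}$, Theorem 4.3 gives error $O(r_T/M)$. So the dependence on $M$ in Theorem 4.4(b) is sharp.

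## 6 Conclusion

For subgaussian gradients, learning a Bregman divergence loses at most a logarithm against any other optimiser, and only a constant when $T\ge d$. The divergence to learn comes from optimal transport. For log-concave solution laws, a mean and a covariance already determine an optimal method.

These results concern convex losses, stochastic gradient access, and guarantees stated in terms of the solution and the gradient bound. Families with further structure, such as curvature, may be solved faster. We do not determine whether the logarithm in Theorem 4.2 is necessary, or treat general norms at short horizons. We also make no claim that (3) or (5) can always be computed efficiently.

## A Standard Tools

**Subgaussian comparison** (van Handel, 2025, Theorem 1.1). If $X$ is centred and $\mathbb P(|\langle v,X\rangle|>s)\le2e^{-s^2/2}$ for all unit $v$ and all $s\ge0$, then $\mathbb Eh(X)\le\mathbb Eh(CZ)$ for every convex $h:\mathbb R^d\to\mathbb R$.

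**Transport** (Brenier, 1991). Suppose $\zeta$ has a density, and $\zeta$ and $\nu$ have finite second moments. Then $\nabla\psi(\zeta)\sim\nu$ for some convex $\psi$ that is finite on the interior of the convex hull of the support of $\zeta$. For $\zeta=Z$, Fenchel's inequality and its equality case give $\min\mathcal E_\nu=\mathcal E_\nu(\psi_\nu)=F(\nu)$.

**Slicing** (Klartag & Lehec, 2024). A log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$. Marginals of log-concave laws are log-concave, which gives the claim in Section 4.4.

**Gaussian tasks.** A *Gaussian task* has a loss that is 1-Lipschitz in $|\cdot|$ and the oracle $\nabla l(\theta)+Z$, where $\nabla l$ is a fixed measurable choice of subgradient. It satisfies (S). Suppose the subgradients of two Gaussian tasks differ by at most $D$ everywhere. By the chain rule, the laws $\mathbb P,\mathbb P'$ of an optimiser's output on them satisfy $\mathrm{KL}(\mathbb P\|\mathbb P')\le TD^2/2$. For any two laws and any event $E$, data processing gives
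$$\mathbb P(E)\ln\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln2. \tag{6}$$

We write $w(S)=\mathbb E\sup_{v\in S}\langle Z,v\rangle$. We also use Dudley's entropy bound and Gaussian concentration for Lipschitz functions.

## B Proof of Theorem 4.1

Let $U_sh(y)=\mathbb Eh(sy+\sqrt{1-s^2}Z)$, so that $U_\rho U_s=U_{\rho s}$. Put
$$h(y)=\psi(y/\sqrt3),\qquad e_\psi=\mathbb E\psi(Z),\qquad \alpha=\frac{\ln2}{\sqrt3},\qquad \Phi=\int_{1/2}^1U_sh\,\frac{ds}{s^2}.$$
Then $\phi=\phi_\psi$ has conjugate $\phi^*(y)=\Phi(y/\alpha)$. Convexity and $e_\psi<\infty$ make $U_sh$ locally bounded, uniformly in $s\in[0,1]$. All these functions have affine minorants, which justifies the exchanges of integrals below.

The measure $ds/s^2$ on $[1/2,1]$ has mass 1 and mean $\ln2$. Jensen's inequality gives $\Phi(y)\ge\psi(\alpha y)$, and hence $\phi\le\psi^*$. The function $a\mapsto\mathbb E\psi(aZ)$ is even and convex, so $\Phi(0)\le e_\psi$.

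By convexity, $2U_{1/2}h\le h+e_\psi$. Applying $U_s$ gives $2U_{s/2}h\le U_sh+e_\psi$. For $0<\rho\le1$, a change of variables now yields
$$\begin{aligned}U_\rho\Phi-\rho\Phi&=\rho\Big(\int_{\rho/2}^{\rho}-\int_{1/2}^1\Big)U_sh\,\frac{ds}{s^2}\\&=\rho\int_\rho^1(2U_{s/2}h-U_sh)\frac{ds}{s^2}\le(1-\rho)e_\psi.\end{aligned} \tag{7}$$

Let $\varepsilon$ be an independent random sign. By (S) and subgaussian comparison, $2\varepsilon g$ is dominated in convex order by $\kappa Z$ for a universal $\kappa$. Set $\beta=\kappa/\alpha$ and $\Psi_t(y)=\beta_t\phi^*(y/\beta_t)$. Taking $\rho=\beta_{t-1}/\beta_t$ in (7) gives
$$\mathbb E\Psi_t(y+\kappa Z)=\beta_t\,U_\rho\Phi\Big(\frac y{\kappa\sqrt t}\Big)\le\Psi_{t-1}(y)+(\beta_t-\beta_{t-1})e_\psi. \tag{8}$$

Put $y_t=-\sum_{s\le t}g_s$, so that $\theta_t\in\partial\Psi_t(y_{t-1})$. With $y=y_{t-1}$, two uses of convexity give
$$\Psi_t(y-g_t)+\langle g_t,\theta_t\rangle\le\Psi_t(y-g_t)+\Psi_t(y+g_t)-\Psi_t(y)\le\mathbb E_\varepsilon\Psi_t(y+2\varepsilon g_t).$$

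Fix $v$ with $\psi^*(v)<\infty$, and let $D_t=\Psi_t(y_t)-\langle y_t,v\rangle+\beta_t\phi(v)\ge0$. The last display, the convex order and (8) imply
$$\mathbb E[D_t\mid g_1,\dots,g_{t-1}]+l(\theta_t)-l(v)\le D_{t-1}+(\beta_t-\beta_{t-1})(e_\psi+\phi(v)).$$
Since $D_0\le\beta_0(e_\psi+\phi(v))$, summing bounds the regret by $\beta_T(e_\psi+\psi^*(v))$. Finally, $l$ has a subgradient of length at most 4 at $v$, so $l(v)-l(\theta_*)\le4|v-\theta_*|$. Convexity of $l$ gives the error bound. ∎

## C A Family of Hard Tasks

Fix a dimension $k$ and put $R=\sqrt k/2$. Given a finite convex function $\psi$ on $\{|z|<R\}$ and a point $\zeta$ of this ball, define
$$\chi(\theta)=\sup_{|z|<R}\big(\langle z,\theta\rangle-\psi(z)\big),\qquad f_\zeta(\theta)=\chi(\theta)-\langle\zeta,\theta\rangle.$$
The function $f_\zeta$ is convex and $\sqrt k$-Lipschitz. Its minimum is $-\psi(\zeta)$, attained at every point of $\partial\psi(\zeta)$. Let $H(r)$ be the average of $\psi-\psi(0)$ on the sphere of radius $r$. Then $H$ is convex and nondecreasing, with $H(0)=0$.

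**Lemma C.1.** *Let $\zeta$ be uniform on the sphere of radius $r<R$, and let $Y=\zeta+Z$ with $Z$ independent of $\zeta$. If $\hat\theta$ is conditionally independent of $\zeta$ given $Y$, then*
$$\mathbb E\big[f_\zeta(\hat\theta)-\min f_\zeta\big]\ge H(r)/3.$$

*Proof.* Let $\bar\zeta=\mathbb E[\zeta\mid Y]$. Given $Y$ and $\hat\theta$, the mean of $f_\zeta(\hat\theta)$ is $f_{\bar\zeta}(\hat\theta)\ge-\psi(\bar\zeta)$. The law of $\bar\zeta$ is orthogonally invariant and $|\bar\zeta|\le r$. So the expected gap is at least
$$H(r)-\mathbb EH(|\bar\zeta|)\ge H(r)\big(1-\mathbb E|\bar\zeta|/r\big).$$

The posterior density on the sphere is proportional to $e^{\langle\zeta,Y\rangle}$. Thus $|\bar\zeta|=rL'(x)/L(x)$ at $x=r|Y|$, where
$$L(x)=\sum_{j\ge0}\frac{x^{2j}}{2^j\,j!\,k(k+2)\cdots(k+2j-2)}$$
is the moment generating function of one coordinate of a uniform unit vector. Comparing coefficients gives $L'(x)\le xL(x)/k$. Hence $\mathbb E|\bar\zeta|/r\le r\sqrt{k+r^2}/k\le\sqrt5/4<2/3$. ∎

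If $T\ge k$, then $f_\zeta/\sqrt T$ defines a Gaussian task. Its responses are the known vectors $\nabla\chi(\theta_t)/\sqrt T$ minus independent samples from $N(\zeta/\sqrt T,I)$. The sum of these samples, divided by $\sqrt T$, is a sufficient statistic distributed as $Y$. Therefore
$$\text{every optimiser has average error at least }\frac{H(r)}{3\sqrt T}\text{ on these tasks.} \tag{9}$$

## D Proofs of Theorems 4.2 and 4.3

### D.1 Proof of Theorem 4.2

We may assume $a=\inf b<\infty$. Translating $b_\psi$ amounts to adding a linear function to $\psi$, so we may also assume $b(0)\le2a$. For $j\ge1$, put $\ell_j=2^ja$ and $X_j=\{b\le\ell_j\}$.

**Step 1: the radius of $X_j$.** Take $u\in X_j$ and $\delta=\min\{1,\sqrt{j/(4T)}\}$. Consider the Gaussian tasks $\delta|\theta-u|$ and $\delta|\theta|$. Their output laws $\mathbb P$ and $\mathbb P'$ have divergence at most $2T\delta^2\le j/2$.

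Suppose $\delta|u|>16\ell_j$, and let $E=\{|\hat\theta|\ge|u|/2\}$. The guarantee and Markov's inequality give $\mathbb P(E)\ge7/8$ and $\mathbb P'(E)\le2^{-j-2}$. Then (6) gives $\frac78(j+2)\ln2\le j/2+\ln2$, which is false. Consequently
$$|u|\le\rho_j:=32\ell_j\sqrt{T/j}\quad(j\le4T),\qquad |u|\le16\ell_j\quad(j>4T). \tag{10}$$

**Step 2: the width of a net.** For $j\le4T$, let $S_j$ be a maximal $4\ell_j$-separated subset of $X_j$. It is finite by (10). We claim that
$$w(S_j)\le C\Lambda\ell_j\sqrt T. \tag{11}$$

If $T\ge d$, apply (9) to $\psi(z)=\max_{v\in S_j}\langle z,v\rangle$ with $k=d$. Each task has a minimiser in $S_j$, so the error is at most $\ell_j$. Here $H(r)=r\,w(S_j)/\mathbb E|Z|$. Letting $r\uparrow\sqrt d/2$ gives $w(S_j)\le6\ell_j\sqrt T$.

For general $T$, take $N$ points of $X_j$ at mutual distance at least $\epsilon\ge4\ell_j$. Choose one of them, $u$, uniformly, and use the Gaussian task $\delta|\theta-u|$ with $\delta=4\ell_j/\epsilon$. The event $|\hat\theta-u|<\epsilon/2$ has probability at least $1/2$. If the optimiser is instead run on the zero loss, it has probability at most $1/N$. Applying (6) to the two joint laws of $(u,\hat\theta)$ gives
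$$\ln N\le16T\ell_j^2/\epsilon^2+2.$$
In particular $\ln|S_j|\le T+2$. The diameter of $S_j$ is at most $64\ell_j\sqrt T$, so Dudley's bound gives
$$w(S_j)\le C\Big(\ell_j\sqrt T+\int_{4\ell_j}^{64\ell_j\sqrt T}\Big(\frac{\ell_j\sqrt T}{\epsilon}+1\Big)d\epsilon\Big)\le C\ell_j\sqrt T\,(1+\ln T).$$
This proves (11).

**Step 3: the potential.** Put $a_j=w(S_j)+64\ell_j\sqrt T=w(S_j)+2\rho_j\sqrt j$, and define
$$\psi(z)=\max\Big\{0,\ \max_{j\le4T}\max_{v\in S_j}\big(\langle z,v\rangle-a_j\big)\Big\}.$$
The inner maximum is $\rho_j$-Lipschitz in $z$. Gaussian concentration gives
$$\mathbb E\psi(Z)\le\sum_j\int_{2\rho_j\sqrt j}^\infty e^{-s^2/(2\rho_j^2)}\,ds\le\sum_j\frac{\rho_j}2e^{-2j}\le6a\sqrt T.$$
Moreover $\psi^*(0)\le0$, and $\psi^*\le a_j$ on $S_j$.

Given $u$ with $b(u)<\infty$, let $j$ be least with $u\in X_j$. Then $\ell_j\le2b(u)$. If $j\le4T$, choose $v\in S_j$ within $4\ell_j$ of $u$. Otherwise choose $v=0$. In both cases (10) and (11) give $b_\psi(u)\le C\Lambda b(u)$. ∎

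### D.2 Proof of Theorem 4.3

Couple $u\sim\mu$ and $v\sim\nu$ optimally for $W_1$. This gives
$$\int b_{\psi_\nu}d\mu\le F(\nu)/\sqrt T+W_1(\mu,\nu),$$
and the upper bounds follow from Theorem 4.1.

For the lower bound, by Theorem 4.2 it suffices to show that $K_T(\mu)\le\int b_\psi\,d\mu$ for every potential. Let $J(u,v)\ge0$ be the expression minimised in the definition of $b_\psi(u)$. It is 1-Lipschitz in $u$. For any $\delta>0$ we can therefore choose $v(u)$, constant on the cells of a fine grid, with $J(u,v(u))\le b_\psi(u)+\delta$.

Outside a large finite set of cells, reset $v(u)$ to a fixed point where $\psi^*$ is finite. Since $\mu$ has a finite mean, this adds at most $\delta$ to the integral. The law $\nu$ of $v(u)$ is now finitely supported, and $F(\nu)\le\mathcal E_\nu(\psi)$. Hence $K_T(\mu)\le\int b_\psi\,d\mu+2\delta$. ∎

## E Proof of Theorem 4.4

### E.1 Upper bounds

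In (a), let $A$ solve (5). By duality of norms, $g^\top A^{-1}g\le\|g\|_*^2$. Taking $P=QA^{-1}/\sqrt T$ in (1) and averaging over tasks gives $Q/\sqrt T$.

In (b), work in an eigenbasis of $\Gamma$ and put $k=\min\{T,d\}$. Use learning rate $\sigma_i/(4\sqrt T)$ in each coordinate $i\le k$, and freeze the others at $m_i$. Apply (1) in the first $k$ coordinates, with $v$ equal to $\theta_*$ there and to $m$ elsewhere. Each term averages to at most $2\sum_{i\le k}\sigma_i/\sqrt T$. Adding $l(v)-l(\theta_*)\le4|v-\theta_*|$ gives $r_T$.

### E.2 Sets of constant measure are wide

**Lemma E.1.** *If $\mu$ is $M$-spread on $\mathbb R^k$ and $\mu(K)\ge1/8$, then*
$$w(K)\ge c_0\sum_{i\le k}\sigma_i,\qquad c_0=\frac1{8M\sqrt{2\pi e}}.$$

*Proof.* Let $U$ have law $\mu$ conditioned on $K$. In an eigenbasis of $\Gamma$, write $U_i=m_i+\sigma_iX_i$. The density of $(X_1,\dots,X_j)$ is at most $8M^j\le(8M)^j$. So the conditional densities $p_i=p(X_i\mid X_{<i})$ satisfy $\sum_{i\le j}\ln p_i\le j\ln(8M)$ almost surely. Multiply this by $\sigma_j-\sigma_{j+1}\ge0$, with $\sigma_{k+1}=0$, and sum over $j$:
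$$\sum_i\sigma_i\ln p_i\le\ln(8M)\sum_i\sigma_i. \tag{12}$$

Generate $X$ from $Z$ by $X_i=\tau_i(Z_i)$, where $\tau_i$ is the increasing map from $N(0,1)$ to the conditional law of $X_i$ given $X_{<i}$. Let $\gamma$ be the standard normal density. Differentiating the identity between distribution functions gives $\tau_i'(Z_i)=\gamma(Z_i)/p_i$ almost surely. Since $Z_i$ is independent of $X_{<i}$, integration by parts gives
$$\mathbb EZ_iX_i=\mathbb E\int\gamma\,d\tau_i\ge\mathbb E\tau_i'(Z_i).$$

Now use the inequality $x\ge c_0(1+\ln(x/c_0))$ together with (12):
$$\sum_i\sigma_i\tau_i'(Z_i)\ge c_0\sum_i\sigma_i\big(1+\ln\gamma(Z_i)+\ln\sqrt{2\pi e}\big).$$
The right side has mean $c_0\sum_i\sigma_i$. As $U\in K$, we conclude that $w(K)\ge\mathbb E\langle Z,U\rangle\ge c_0\sum_i\sigma_i$. ∎

### E.3 Hard tasks with a prescribed solution law

Let $\mu$ be $M$-spread on $\mathbb R^k$. Let $\zeta$ have a uniform direction and an independent radius uniform on $(0,R)$. Choose a convex $\psi$ with $\psi(0)=0$ and $U:=\nabla\psi(\zeta)\sim\mu$, and define $f_\zeta$ as in Appendix C. Its minimiser $U$ has law exactly $\mu$.

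**Lemma E.2.** *If $\hat\theta$ is conditionally independent of $\zeta$ given $Y=\zeta+Z$, then*
$$\mathbb E\big[f_\zeta(\hat\theta)-\min f_\zeta\big]\ge\frac cM\sum_{i\le k}\sigma_i.$$

*Proof.* Put $\Delta=H(R/2)$. Condition on the radius, which exceeds $R/2$ with probability $1/2$. Lemma C.1 shows that the left side is at least $\Delta/6$.

We have $\chi\ge0$, and by convexity
$$\chi(U)=\langle\zeta,U\rangle-\psi(\zeta)\le\psi(2\zeta)-2\psi(\zeta).$$
Given a radius $r\le R/4$, the mean of $\chi(U)$ is thus at most $H(2r)\le\Delta$. By Markov's inequality, $K=\{\chi\le2\Delta\}$ has $\mu(K)\ge1/8$.

For $|z|=R/2$, we have $\sup_{u\in K}\langle z,u\rangle\le\psi(z)+2\Delta$. Averaging over this sphere gives $w(K)\le3\Delta\,\mathbb E|Z|/(R/2)\le12\Delta$. Lemma E.1 completes the proof. ∎

### E.4 Lower bound in (a)

Let $\mathcal S=\operatorname{conv}\{xx^\top:\|x\|_*\le1\}$, a compact convex set. The constraint in (5) is equivalent to $\max_{\Sigma\in\mathcal S}\operatorname{tr}(A^{-1}\Sigma)\le1$. Optimising over scale and applying Sion's minimax theorem gives
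$$Q=\inf_{P\succ0}\max_{\Sigma\in\mathcal S}\tfrac12\big(\operatorname{tr}(P^{-1}\Gamma)+\operatorname{tr}(P\Sigma)\big)=\max_{\Sigma\in\mathcal S}\operatorname{tr}\big[(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\big].$$

Let $\Sigma_1$ attain the last maximum, and let $\Sigma_2$ maximise the determinant on $\mathcal S$. First-order optimality gives $x^\top\Sigma_2^{-1}x\le d$ whenever $\|x\|_*\le1$ (Kiefer & Wolfowitz, 1960). Write $\Sigma=(\Sigma_1+\Sigma_2)/2$ as $\mathbb Exx^\top$, for a random vector with $\|x\|_*\le1$.

Change coordinates by $\theta\mapsto\Sigma^{1/2}\theta$ and $g\mapsto\Sigma^{-1/2}g$, transforming the norms accordingly. Then $\mu$ is still $M$-spread, and
$$\mathbb Exx^\top=I,\qquad |x|^2\le2d,\qquad\sum_i\sigma_i\ge Q/\sqrt2.$$

Take $f_\zeta$ from Section E.3 with $k=d$, and put $l=f_\zeta/\sqrt{2T}$. Use the oracle
$$g=\big(\langle x,\nabla l(\theta)\rangle-\xi\big)x,$$
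with fresh independent $x$ and $\xi\sim N(0,1)$. It is unbiased, and $\mathbb E\|g\|_*^2\le|\nabla l(\theta)|^2+1\le2$. Dividing $l$ and $g$ by $\sqrt2$ gives a task satisfying (N).

Draw $x_1,\dots,x_T$ in advance and reveal them. Let $B$ have rows $x_t^\top/\sqrt{2T}$. All responses are determined by the queries, $B$ and the vector $B\zeta+(\xi_t)_{t\le T}$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1), for independent positive semidefinite summands with mean $I$ and norm at most $2d$, gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tx_tx_t^\top\Big)\ge2T\Big)\le d\,(e/4)^{T/(2d)}\le\tfrac12.$$

Outside this event $BB^\top\preceq I$. The data can then be generated from $Y=\zeta+Z$ as $BY+(I-BB^\top)^{1/2}Z'$, with $Z'$ an independent standard Gaussian. Since $B$ is independent of $\zeta$, Lemma E.2 applies conditionally on $B$. The average error is therefore at least $cQ/(M\sqrt T)$.

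### E.5 Lower bound in (b)

We give one task distribution for each term of $r_T$. Their equal mixture proves the claim. Work in an eigenbasis of $\Gamma$.

For the first term, apply Section E.3 to the marginal of $\mu$ on the first $k=\min\{T,d\}$ coordinates. Use the Gaussian task $f_\zeta(\theta_{\le k})/\sqrt T$. Complete $U$ to a minimiser in $\mathbb R^d$ by drawing the other coordinates from their conditional law under $\mu$. The sufficiency argument before (9), together with Lemma E.2, gives error at least $c\sum_{i\le T}\sigma_i/(M\sqrt T)$.

For the second term, draw $u\sim\mu$ and use the Gaussian task $|\theta-u|$. Let $X$ and $\hat X$ be the images of $u$ and $\hat\theta$ under $\theta\mapsto\Gamma^{-1/2}(\theta-m)$. For $1\le j\le d/T$, let $I_j=\{(j-1)T+1,\dots,jT\}$. Put $\epsilon=e^{-3}/(M\sqrt{2\pi e})$ and
$$E_j=\{|(\hat X-X)_{I_j}|\le\epsilon\sqrt T\}.$$

A ball of radius $\epsilon\sqrt T$ in $\mathbb R^T$ has volume at most $(\epsilon\sqrt{2\pi e})^T$. So $E_j$ has probability at most $e^{-3T}$ if the optimiser is run on the zero loss. By (6), its true probability is at most $(T/2+\ln2)/(3T)<1/2$. Hence $\mathbb E|(\hat\theta-u)_{I_j}|\ge\epsilon\sigma_{jT}\sqrt T/2$, and Jensen's inequality gives
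$$\mathbb E|\hat\theta-u|\ge\Big(\sum_j\big(\mathbb E|(\hat\theta-u)_{I_j}|\big)^2\Big)^{1/2}\ge\frac\epsilon2\Big(T\sum_j\sigma_{jT}^2\Big)^{1/2}\ge\frac\epsilon2\Big(\sum_{i>T}\sigma_i^2\Big)^{1/2}.\qquad∎$$

## F Remaining Proofs

**Proof of Corollary 4.5.** Run mirror descent on the hard distribution of Theorem 4.4(a). With the best common step size, Theorem 3.1 bounds its average error by $\sqrt{2\,\mathbb EB_\phi(\theta_*\|\theta_1)/T}$. This must be at least $cQ/\sqrt T$. For the last claim, take $\phi(\theta)=\theta^\top A\theta/2$ and $\theta_1=m$, with $A$ solving (5). ∎

**Proof of Theorem 4.6.** Let $X_i=\Gamma^{-1/2}(\theta_*^{(i)}-m)$. These are independent, centred, log-concave vectors with identity covariance. For $n\ge Cd$, Adamczak et al. (2010) give $\|\frac1n\sum_iX_iX_i^\top-I\|_{\mathrm{op}}\le1/4$ with probability at least $0.95$. By Markov's inequality, $|\frac1n\sum_iX_i|^2\le20d/n\le1/4$ with probability at least $0.95$. On both events,
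$$\tfrac12\Gamma\preceq\hat\Gamma\preceq\tfrac54\Gamma,\qquad \Gamma+(\hat m-m)(\hat m-m)^\top\preceq\tfrac52\hat\Gamma.$$
By (1), the average error is at most $\frac74\hat Q/\sqrt T$. Since $\hat Q^2\le\frac54Q^2$, this is at most $2Q/\sqrt T$. ∎

**Proposition F.1.** *Assume only that the lower bound in Theorem 4.4(b) holds with a universal constant for log-concave laws with identity covariance and $T=d$. Then the isotropic constants $L_K=(\det\operatorname{Cov}K)^{1/(2d)}/\operatorname{vol}(K)^{1/d}$ of symmetric convex bodies are uniformly bounded.*

*Proof.* We use regular ellipsoids, in the manner of Dafnis & Paouris (2010). By Pisier (1989, Chapter 7), after a linear map $K$ has the volume of a ball of radius $\sqrt d$, and for each $t\ge1$ it is covered by $N\le e^{Cd/t}$ balls of radius $t\sqrt d$. Let $\theta$ be uniform on $K$, and use an eigenbasis of its covariance. Taking $t$ a large multiple of $d$ gives $N=1$, so $\sigma_1\le Cd^{3/2}$.

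The vector $(\theta_i/\sigma_i)_{i\le j}$ is log-concave with identity covariance. Its support is covered by $N$ balls of radius $\rho=t\sqrt d/\sigma_j$. Let $\nu$ be the law of the nearest centre. Cauchy–Schwarz and the Gaussian maximal inequality give $F(\nu)\le C(\sqrt j+\rho)\sqrt{\ln(2N)}$. The upper bound of Theorem 4.3 does not use slicing. Combined with the assumed lower bound at $T=j$, it gives
$$c\sqrt j\le(\sqrt j+\rho)\sqrt{\ln(2N)/j}+\rho.$$

Take $t$ a large constant times $d/j$. For $j$ above a universal constant, this forces $\rho\ge c\sqrt j$, that is, $\sigma_j\le C(d/j)^{3/2}$. The bound on $\sigma_1$ covers the remaining $j$. Hence $(\prod_j\sigma_j)^{1/d}\le C(d^d/d!)^{3/(2d)}\le C$. Since $\operatorname{vol}(K)^{1/d}\ge c$, we obtain $L_K\le C$. ∎
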